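# How Long Is Data Influence Predictable in Two-Layer ReLU Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Chen (2025) argued that two-layer ReLU networks can classify by memorizing class-dependent noise, and proposed an influence score for each training example. We ask when per-example scores predict the effect of retraining in their model. Delete $q$ of the $n$ examples, keep the initialization, and measure time $t$ on the scale on which ReLU gates open. The exact influence function predicts a change of order $t\sqrt{q/n}$. We prove that its error has order

$$t^{5/2}+t^{7/4}(q/n)^{1/4},$$

with upper and lower bounds that match up to a factor $\log^2(1/t)$. Up to logarithms, the prediction is therefore accurate when $q\gg nt^3$ and fails when $q\ll nt^3$. In the second regime the two runs separate like $t^{5/2}$, however few examples were deleted. The law holds for arbitrarily small learning rates. For weak features and a suitable initialization scale, the separation survives to small training loss, where deleting any one example flips an $\Omega(m^{-1/2})$ fraction of the test predictions of a width-$m$ network.

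## 1 Introduction

Feature-noise models explain benign overfitting in two-layer networks by showing that memorized noise is harmless when the class features are strong enough (Cao et al., 2022; Kou et al., 2023). Xu and Chen (2025) let the noise covariance depend on the class and argued that memorized noise then helps classification. Since each example contributes its own noise vector to the classifier, they also proposed a training-free score for its influence.

Influence looks simple in this model. The noise vectors are nearly orthogonal, so deleting an example ought to remove one term from a sum and leave the others in place. However, a test input sees the memorized noise only through small inner products. These have the same size as the inner products through which training examples open one another's ReLU gates. This raises the following question:

> *For how long, and for how many deleted examples, is the effect of deleting data the sum of individual influences?*

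We study the exact derivative of training with respect to the example weights. Our contributions are as follows.

- We determine the error of this influence function up to logarithmic factors. Its relative error is governed by the single ratio $nt^3/q$. For one deleted example, it breaks down at time $n^{-1/3}$.
- We show that the breakdown reaches the trained classifier. It changes test predictions, and no other additive score repairs it.
- We develop a way to compare two unstable trajectories. It combines a union bound over gate-opening schedules with an exact Poisson representation of the gates that open in only one run.

### 1.1 Related Work

**Influence functions.** Koh and Liang (2017) used influence functions to explain predictions. For smooth, well-conditioned estimators, their accuracy improves as the deleted fraction shrinks (Giordano et al., 2019). For neural networks, they often disagree with retraining in experiments (Basu et al., 2021; Bae et al., 2022). Feldman and Zhang (2020) instead estimate influence averaged over training runs. We use the fixed-seed derivative through training of Hara et al. (2019) and Ilyas and Engstrom (2025). The latter restrict their method to smooth training procedures.

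**Sensitivity of training.** Gradient descent is stable for wide shallow networks with smooth activations (Richards and Kuzborskij, 2021). Nonsmooth convex losses cause additional instability, which vanishes with the step size at fixed training time (Bassily et al., 2020). Summers and Dinneen (2021) and Kwok et al. (2025) observed that tiny perturbations separate training runs, and the latter found that the growth is not exponential. Li et al. (2026) study how shifted activation steps make derivatives of ReLU training mispredict finite changes of the initialization. We know of no published matching bounds for the error of influence functions in ReLU training on random data.

**Techniques.** Our coefficient decomposition comes from Cao et al. (2022), and the persistence of open gates from Kou et al. (2023). Square-root amplification of perturbations is familiar from the mean-field theory of binary recurrent networks (van Vreeswijk and Sompolinsky, 1998). Our Poisson representation adapts the threshold construction of Sellke (1983) to a pair of runs.

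### 1.2 Notation

We write $[m]=\{1,\dots,m\}$ and $x_+=\sigma(x)=\max\{x,0\}$. Limits are taken as $n\to\infty$, and $n$ is assumed large. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the constant $C_0$ in Condition 3.1.

## 2 Problem Setup

We use the model of Xu and Chen (2025) with Gaussian noise.

**Data distribution.** There are $K\ge2$ classes with orthogonal features $\mathbf u_k\in\mathbb R^d$. An input of class $k$, with law $\mathcal D_k$, has the two patches $\mathbf u_k$ and $\boldsymbol\xi=\mathbf A_k\boldsymbol\zeta$. Here $\boldsymbol\zeta\sim\mathcal N(0,\mathbf I)$, and $\mathbf u_l^\top\mathbf A_k=0$ for all $k,l$. Put $\Sigma_k=\mathbf A_k\mathbf A_k^\top$. The $n$ training inputs are independent given their labels $y_i$, which we treat as fixed. The indices of class $k$ form the set $\mathcal S_k$.

**Learner model.** The network predicts the class with the largest output

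$$F_k(\mathbf x)=\frac1m\sum_{r=1}^m\sum_{j=1}^2\sigma(\langle\mathbf w_{k,r},\mathbf x^{(j)}\rangle).$$

We write $\operatorname{logit}_k(\mathbf x)$ for the softmax of these outputs.

**Training objective.** Fix a set $\mathcal R\subset\mathcal S_1$ of $q$ indices; class 1 is an arbitrary choice. The objective is

$$-\frac1n\sum_i\mu_i\log\operatorname{logit}_{y_i}(\mathbf x_i),$$

where $\mu_i=\mu$ on $\mathcal R$ and $\mu_i=1$ elsewhere. The full run has $\mu=1$. The run without $\mathcal R$ has $\mu=0$ and is marked by a prime.

**Initialization.** Both runs start from the same independent vectors $\mathbf w_{k,r}(0)\sim\mathcal N(0,\sigma_0^2\mathbf I)$.

**Training algorithm.** We run gradient descent with learning rate $\eta$, taking the derivative of ReLU at zero to be zero. Define

$$\beta=\sigma_0\sqrt{\operatorname{Tr}\Sigma_1},\qquad \phi=\sqrt n\,\|\Sigma_1\|_F,\qquad h=\frac{(K-1)\eta\phi}{Kmn\beta}.$$

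Each iteration advances the time $t$ by $h$, and we interpolate the weights linearly between iterations. For small $t$, a fraction of order $t$ of a class-1 neuron's closed gates on $\mathcal S_1$ opens by time $t$ (Lemma B.1).

## 3 Main Results

**Condition 3.1.** For a constant $C_0$ and all $k\in[K]$:

(a) The data satisfy $\|\mathbf A_k\|_{\rm op}\le1$, $\operatorname{Tr}\Sigma_k\ge d/C_0$, $|\mathcal S_k|\ge n/C_0$ and $\|\mathbf u_k\|_2^2\le d/n^2$.

(b) The dimension and width satisfy $d\ge n^5$ and $\log^6n\le m\le n$.

(c) The initialization and learning rate satisfy $0<\sigma_0\le C_0\sqrt n/d$ and $0<\eta\le m\sigma_0n^{-3/2}$.

The covariances of different classes may be equal, may have orthogonal ranges, or may overlap in any other way. The bound on $\sigma_0$ has the same order as in Kou et al. (2023).

**Definition 3.2 (Influence and its error).** Let $\|\mathbf w\|_\star=\|\mathbf A_1^\top\mathbf w\|_2/\beta$. This is the standard deviation of a neuron's response to fresh class-1 noise, normalized to be about one at initialization. Define

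$$\mathbf v_r(t)=\partial_\mu\mathbf w_{1,r}(t)\big|_{\mu=1},\qquad \operatorname{Err}_r(t)=\|\mathbf w_{1,r}(t)-\mathbf w'_{1,r}(t)-\mathbf v_r(t)\|_\star .$$

The derivative is taken through all iterations with the gates held fixed. It is the ordinary derivative whenever no preactivation is exactly zero, and it is a sum of one term per deleted example.

Let $q_r$ count the $j\in\mathcal R$ with $\langle\mathbf w_{1,r}(0),\boldsymbol\xi_j\rangle>0$. It has law $\operatorname{Bin}(q,1/2)$.

**Theorem 3.3.** Assume Condition 3.1. Let $n^{-2/5}\le t\le c$ and $1\le q\le tn$, and put

$$\mathcal E=t^{5/2}+t^{7/4}(q/n)^{1/4}.$$

1. *Predicted effect.* With probability $1-o(1)$, every $r$ satisfies
$$ct\sqrt{q_r/n}\le\|\mathbf v_r(t)\|_\star\le Ct\sqrt{q/n}.$$
2. *Upper bound.* For each $r$ and $\delta\in(0,1)$, with probability at least $1-\delta-o(1)$,
$$\operatorname{Err}_r(t)\le C\delta^{-1}\mathcal E\log^2(1/t).$$
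3. *Lower bound.* If $t\ge n^{-1/3}\log^2n$, then with probability $1-o(1)$ every $r$ with $q_r\ge1$ satisfies
$$\operatorname{Err}_r(t)\ge c\,\mathcal E.$$

Set $\gamma=nt^3/q$. Then

$$\frac{\mathcal E}{t\sqrt{q/n}}=\gamma^{1/4}+\gamma^{1/2},$$

so up to logarithms the theorem gives a transition at $\gamma\asymp1$. It has two consequences.

**Larger deletions are easier to predict.** In the range of the theorem, the relative error decreases with $q$. This reverses the behavior of smooth estimators. The influence function of a group remains accurate until about time $(q/n)^{1/3}$.

**Training forgets the size of the deletion.** After that time, the distance between the runs is $t^{5/2}$ up to logarithms. It depends on neither $q$ nor $n$, and shrinking $\eta$ does not reduce it.

The next theorem concerns the end of training when the features are weak, so that predictions rest on memorized noise. Write $\|\mathbf W\|_\star^2=m^{-1}\sum_r\|\mathbf w_{1,r}\|_\star^2$.

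**Theorem 3.4.** Assume Condition 3.1, $\sigma_0\ge\sqrt n/(C_0d)$ and $n\|\mathbf u_1\|_2^4\le d/\log n$. Fix $\varepsilon>0$ and any sufficiently large constant time $H$. With probability $1-o(1)$, the following hold at time $H$, with constants that may depend on $H$.

1. For every singleton $\mathcal R\subset\mathcal S_1$, both runs have training loss at most $\varepsilon$, and $\|\mathbf W-\mathbf W'\|_\star\ge c$. In contrast, $\max_r\|\mathbf v_r\|_\star\le C/\sqrt n$.
2. For every such singleton, the two networks predict different labels with $\mathcal D_1$-probability at least $c/\sqrt m$.
3. For any weight-space scores $(\mathbf U_i)_{i\in\mathcal S_1}$, there is a set $\mathcal R\subset\mathcal S_1$ with $|\mathcal R|\le C$ and $\|\mathbf W-\mathbf W'-\sum_{i\in\mathcal R}\mathbf U_i\|_\star\ge c$.

**Remark 3.5.** These results concern weights and individual predictions. Flipped predictions may cancel in the average accuracy, so they do not contradict the data-removal experiments of Xu and Chen (2025).

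## 4 Proof Overview

This section explains the exponents. Complete proofs are in Appendices A–C.

### 4.1 Proof Sketch of Statement 3 in Theorem 3.3

A closed gate opens when the contribution of the other examples, which we call its *field*, exceeds a Gaussian threshold set by the initialization. By time $t$, about $tn$ gates have opened, and they have changed the velocity of each field by about $\sqrt t$. Hence about $n\sqrt t$ fields rise and then turn back.

Suppose the fields in the two runs differ by about $D$. A gate whose threshold lies between the two peaks opens in only one run. The number $N$ of such gates and the distance $D$ then satisfy

$$N\approx n\sqrt t\,D,\qquad D\approx t\sqrt{(q+N)/n}.$$

The solution is $N\approx\sqrt{nt^3q}+nt^3$, which gives the error $t\sqrt{N/n}\approx\mathcal E$.

Two dependencies must be handled. First, the trajectories depend on the data. There are only $\exp(O(tn\log(1/t)))$ rounded opening schedules, while for each relevant schedule the count of turning fields fails with probability $\exp(-cn\sqrt t)$. A union bound therefore applies. Second, the fields depend on the thresholds. Conditioning on all of one run leaves its unopened thresholds independent, and the other run can then be exposed in time order.

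### 4.2 Proof Sketch of Statement 2 in Theorem 3.3

If a field rises at speed $V$, a discrepancy $D$ delays its gate by at most $D/V$. Long delays therefore require slow fields. We count delays of each length and integrate over the length.

## 5 Conclusions

In the class-dependent noise model, the accuracy of influence functions is governed by $nt^3/q$. Beyond the transition, training separates neighboring datasets at the rate $t^{5/2}$.

The proof uses Gaussian noise and $d\ge n^5$, and it leaves a logarithmic gap. Theorem 3.4 also requires $\sigma_0\asymp\sqrt n/d$, whereas Theorem 3.3 allows arbitrarily small initialization. Removing these restrictions remains open.

## Impact Statement

This work is theoretical. It identifies a setting in which gradient-based attribution is unreliable for individual records, which is relevant to data valuation and to audits of deletion.

## Appendix A. Key Lemmas

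### A.1 Coefficient Dynamics

Put $\lambda=\beta\operatorname{Tr}\Sigma_1/\phi$. Condition 3.1 gives

$$\phi\asymp\sqrt{nd},\qquad \lambda\asymp\sigma_0d/\sqrt n\le C,\qquad \beta\le Cn^{-2},\qquad h\le n^{-2}.$$

Up to a linear combination of the features, which $\|\cdot\|_\star$ ignores,

$$\mathbf w_{k,r}(t)=\mathbf w_{k,r}(0)+\frac\beta\phi\sum_ja_{k,r,j}(t)\boldsymbol\xi_j .$$

Let $g_{k,r,i}=\langle\mathbf w_{k,r}(0),\boldsymbol\xi_i\rangle/\beta$. Let $J_{ij}=\langle\boldsymbol\xi_i,\boldsymbol\xi_j\rangle/\phi$ for $i\ne j$, and $J_{ii}=0$. Gradient descent becomes

$$\begin{aligned}
\dot a_{k,r,i}&=b_{k,i}\,\mathbb I\{z_{k,r,i}>0\},\\
z_{k,r,i}&=g_{k,r,i}+\phi^{-1}\|\boldsymbol\xi_i\|_2^2\,a_{k,r,i}+\sum_jJ_{ij}a_{k,r,j},\\
b_{k,i}&=\mu_i\tfrac K{K-1}\big(\mathbb I\{y_i=k\}-\operatorname{logit}_k(\mathbf x_i)\big),
\end{aligned}\tag{1}$$

where $z$ and $b$ are evaluated at the most recent iterate. In particular, $|a_{k,r,i}(t)|\le2t$. The only random inputs of this recursion are the noise Gram matrix and the initial preactivations.

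**Lemma A.1.** The law of these inputs is within total variation $o(1)$ of a law with the following properties. The $J_{ij}$ with $i<j$ in $\mathcal S_1$ are independent $\mathcal N(0,1/n)$ variables. The $g_{1,r,i}$ with $i\in\mathcal S_1$ are independent standard Gaussians, independent of all other inputs.

*Proof.* By Pinsker's inequality, the total variation between $\mathcal N(0,\mathbf I)$ and $\mathcal N(0,\mathbf I+\mathbf E)$ is at most $C\|\mathbf E\|_F$.

Given the earlier class-1 patches, $(\sqrt nJ_{ij})_{j<i}$ is centered Gaussian with covariance $(\boldsymbol\xi_j^\top\Sigma_1\boldsymbol\xi_l/\|\Sigma_1\|_F^2)_{j,l}$. The expected Frobenius distance of this matrix from the identity is at most $Cn/\sqrt d$. Summing over $i$ costs $Cn^2/\sqrt d=o(1)$. We keep the conditional law of the other Gram entries.

Given the data, the $Km$ vectors $g_{k,r,\cdot}$ are independent Gaussians, independent of the feature preactivations. With probability $1-o(1)$, their covariance is entrywise within $C\sqrt{\log n/d}$ of $\operatorname{diag}(\operatorname{Tr}\Sigma_{y_i}/\operatorname{Tr}\Sigma_1)$. Replacing it by this diagonal matrix costs $Cn\sqrt{m\log n/d}=o(1)$. ∎

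We analyze (1) under this modified law. Standard concentration bounds (Vershynin, 2018) give an event $\mathcal G$ of probability $1-o(1)$ on which the following hold.

- **(G1)** All $|g_{k,r,i}|\le C\sqrt{\log n}$ and $|\langle\mathbf w_{k,r}(0),\mathbf u_l\rangle|\le C\sigma_0\|\mathbf u_l\|_2\sqrt{\log n}$. All $\langle\boldsymbol\xi_i,\boldsymbol\xi_j\rangle$ and $\boldsymbol\xi_i^\top\Sigma_1\boldsymbol\xi_j$ are within $C\sqrt{d\log n}$ of their means.
- **(G2)** Each noise patch initially activates at least $m/3$ neurons of its class. Each class-1 neuron is initially active on between one third and two thirds of $\mathcal S_1$. The matrix $(\operatorname{sign}g_{1,r,j})_{r\in[m],j\in\mathcal S_1}$ has operator norm at most $C\sqrt n$.
- **(G3)** For all $S,B\subset\mathcal S_1$ of size at most $l\le n$, we have $\|J_{S,B}\|_{\rm op}\le C\sqrt{(l/n)\log(en/l)}$.

For (G3), note that $x^\top Jy$ has variance at most $2/n$ for unit vectors, and take a union bound over supports and nets.

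By (G1), the matrix $(\boldsymbol\xi_i^\top\Sigma_1\boldsymbol\xi_j)$ is within $o(d)$ of its diagonal mean in operator norm. Hence, for every $x\in\mathbb R^n$,

$$\Big\|\frac\beta\phi\sum_jx_j\boldsymbol\xi_j\Big\|_\star=(1+o(1))\frac{\|x_{\mathcal S_1}\|_2}{\sqrt n}+O\Big(\max_{j\notin\mathcal S_1}|x_j|\Big).\tag{2}$$

**Lemma A.2.** On $\mathcal G$, the following hold in either run for $t\le H$, with constants that may depend on $H$.

(a) If $y_j\ne k$, then $0\le-a_{k,r,j}(t)\le Cn^{-2}\sqrt{\log n}\,(1+\sqrt n\,t)$.

(b) With $\bar a_i=m^{-1}\sum_ra_{y_i,r,i}$ and $\nu_i=\|\boldsymbol\xi_i\|_2^2/\operatorname{Tr}\Sigma_1$,
$$F_k(\mathbf x_i)=\mathbb I\{k=y_i\}\lambda\nu_i\bar a_i+O(1/n).$$

(c) For each retained example, $\ell_i:=b_{y_i,i}\ge c$. Once its gate in a neuron of class $y_i$ opens, it stays open.

*Proof.* We have $\sum_j|J_{ij}|\le C\sqrt{n\log n}$ and $\|\boldsymbol\xi_i\|_2^2/\phi\ge cn^2$.

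(a) The coefficient decreases only when $z_{k,r,j}>0$. This requires $cn^2|a_{k,r,j}|\le C\sqrt{\log n}(1+\sqrt n\,t)$. One step changes the coefficient by at most $2h$.

(b) We have $\beta z_{k,r,i}=\lambda\nu_ia_{k,r,i}+O(\beta\sqrt{n\log n})$. The coefficient is nonnegative for $k=y_i$ and nonpositive otherwise. The feature preactivations satisfy

$$|\langle\mathbf w_{k,r}(t),\mathbf u_l\rangle|\le C\sigma_0\|\mathbf u_l\|_2\sqrt{\log n}+2nt(\beta/\phi)\|\mathbf u_l\|_2^2=O(1/n).\tag{3}$$

(c) The outputs are bounded, so $\ell_i\ge c$. In one step, the preactivation of an open gate increases by at least $h(cn^2-C\sqrt{n\log n})>0$. ∎

**Lemma A.3.** On $\mathcal G$, for $t\le H$, we have $\partial_\mu a_{k,r,j}=a_{k,r,j}+O(t^2)$ for $j\in\mathcal R$, and $\partial_\mu a_{k,r,j}=O(qt^2/n^2)$ otherwise.

*Proof.* Let $\alpha_j(t)=\int_0^t\max_k|\partial_\mu b_{k,j}|$. Both $\beta|J_{ij}|$ and $(\beta/\phi)\|\mathbf u_l\|_2^2$ are $O(n^{-2})$. Differentiating (1) therefore gives

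$$\partial_\mu b_{k,j}=\mathbb I\{j\in\mathcal R\}b_{k,j}+O\Big(\alpha_j+n^{-2}\sum_i\alpha_i\Big).$$

Gronwall's inequality first gives $\sum_i\alpha_i\le Cqt$. It then gives $\alpha_j\le Ct$ on $\mathcal R$ and $\alpha_j\le Cqt^2/n^2$ elsewhere. Multiply the display by the gate and integrate. ∎

### A.2 Gates That Open in Only One Run

Fix a neuron $(1,r)$ and drop these two indices. For $i\in\mathcal S_1$, let $X_i(u)=\sum_{j\in[n]}J_{ij}a_j$, evaluated at the last iterate at or before time $u$. Let $M_i(u)=\max_{v\le u}X_i(v)\ge0$.

Let $\tau_i$ be the first iteration time with $z_i>0$, and set $\tau_i'=\infty$ on $\mathcal R$. A retained example has $\tau_i\le u$ exactly when $g_i+M_i(u)>0$. Define

$$I^+=\{i\in\mathcal S_1\setminus\mathcal R:g_i>0\},\qquad I^-=\{i\in\mathcal S_1\setminus\mathcal R:g_i\le0\}.$$

For $u\le u'$, define

$$N(u,u')=\#\{i\in I^-:\tau_i\le u,\ \tau_i'>u'\},\qquad G_i=(M_i(u)-M_i'(u'))_+ .$$

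Define $N'$ by exchanging the runs. The next lemma holds for either order.

**Lemma A.4.** Fix $u\le u'$.

(a) With probability at least $1-n^{-5}$,
$$N(u,u')\ge\frac14\sum_{i\in I^-:\ \tau_i>u,\ \tau_i'>u'}G_i-5\log n.$$

(b) Let $\Xi=\sum_{i\in I^-}(1+M_i(u))G_i$. For every $x>0$, we have $\mathbb E[N(u,u')\mathbb I\{\Xi\le x\}]\le x$.

*Proof.* Condition on all inputs except this neuron's $(g_i)_{i\in\mathcal S_1\setminus\mathcal R}$. Let $Q=\{i\in I^-:\tau_i'>u'\}$.

For a fixed set $Q_0$, consider the primed run with this neuron's noise gates on $Q_0$ held shut, so that their outputs are zero. This run does not depend on $g_{Q_0}$. The event $Q=Q_0$ says that, in this run, the other retained class-1 gates of the neuron open by time $u'$, and $-g_i\ge M_i'(u')$ for all $i\in Q_0$. On that event, the modified and actual runs agree up to $u'$.

Consequently, given $Q$ and $(g_i)_{i\notin Q}$, the primed run is known up to $u'$. The variables $-g_i$, $i\in Q$, are independent Gaussians conditioned to exceed $M_i'(u')$. With $\Lambda(x)=-\log\mathbb P[\mathcal N(0,1)>x]$, the variables

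$$\mathsf e_i=\Lambda(-g_i)-\Lambda(M_i'(u')),\qquad i\in Q,$$

are thus independent unit exponentials.

In the unprimed run, gate $i\in Q$ opens when its clock $\Lambda_i(v)=(\Lambda(M_i(v))-\Lambda(M_i'(u')))_+$ passes $\mathsf e_i$. The clocks at each iteration are determined by the conditioning and by the $\mathsf e_j$ of gates opened earlier. Advance the clocks one at a time, stopping each when it rings. By memorylessness, the rings form a unit Poisson process $\Pi$ in total elapsed clock time. Thus

$$N(u,u')=\Pi\Big(\sum_{i\in Q}\min\{\mathsf e_i,\Lambda_i(u)\}\Big).$$

On $[0,\infty)$, the Gaussian hazard rate satisfies $1/2\le d\Lambda/dx\le1+x$. The argument of $\Pi$ is therefore at least half the sum in (a), and at most $\Xi$.

The maximal inequality for the martingale $\exp((1-1/e)x-\Pi(x))$ gives $\Pi(x)\ge x/2-5\log n$ for all $x$, with probability at least $1-n^{-5}$. This proves (a). Part (b) follows from $\mathbb E\Pi(x)=x$. ∎

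## Appendix B. Error Analysis

### B.1 Key Lemmas for the Error Analysis

Fix a scale $T\in[n^{-2/5},c]$ with $q\le Tn$. Put

$$s=T/25,\qquad L=\log(1/T),\qquad \kappa=\lceil T^{3/4}n\rceil,\qquad \theta_T=T^{1/5}+\log^{-4}n.$$

Each lemma below holds on $\mathcal G$ outside an event of probability $O(n^{-4})$. We may therefore take union bounds over neurons, over $O(\log n)$ scales and over singletons $\mathcal R$.

From now on, $J$ and $a$ are restricted to $\mathcal S_1$. Lemma A.2 gives $\ell_j=1+O(T)$ on $[0,T]$, and

$$|X_i(u)-(Ja(u))_i|\le\chi(u):=C\log n\,(n^{-3/2}+u/n),\qquad \chi(T)\le T^3.\tag{4}$$

Since $\|J\|_{\rm op}\le C$, it follows that $\|M(T)\|_2\le CT\sqrt n$.

**Lemma B.1.** In each run, at most $CTn$ indices of $\mathcal S_1\setminus I^+$ are open by time $T$. At least $cTn$ indices of $I^-$ satisfy $\tau_j,\tau_j'\in(3s,4s]$.

*Proof.* Let $V=J\mathbf 1_{I^+}$. Given $g$, the $V_i$ with $i\in I^-$ are independent centered Gaussians with variance $|I^+|/n\asymp1$.

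Let $B$ be the set in the first claim, and put $Y_i=\int_0^T|(J(\dot a-\mathbf 1_{I^+}))_i|$. The vector $\dot a-\mathbf 1_{I^+}$ is the indicator of a subset of $B$ plus a vector with entries $O(T)$. Hence

$$|X_i(u)-uV_i|\le Y_i+T^3,\qquad \|Y\|_2^2\le CT^2(|B|+T^2n).$$

Every $i\in B\cap I^-$ has either $Y_i>C_1T$ or $|g_i|\le T(|V_i|+C_1+1)$. For large $C_1$, at most $(|B|+T^2n)/2$ indices are of the first kind. By a Chernoff bound, at most $CTn$ are of the second kind. Since $q\le Tn$, we get $|B|\le CTn$.

Next, let $S$ contain the $i\in I^-$ with $V_i\in[1,1.01]$ and $-g_i\in[3.4s,3.6s]$. A Chernoff bound gives $|S|\asymp Tn$, and (G3) gives $\|Y_S\|_2^2\le CT^4Ln$. So all but $CT^2Ln$ members of $S$ have $Y_i\le s/4$ in both runs. These members open in $(3s,4s]$ in both runs. ∎

We now replace the trajectories by members of a small family. Let $p_j$ be the fraction of class-1 neurons initially active on $j$. Define $\hat\rho_j$ by

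$$\frac{d\hat\rho_j}{du}=\frac K{K-1+e^{\lambda p_j\hat\rho_j}},\qquad \hat\rho_j(0)=0.$$

On $[0,T]$, its derivative lies in $[1-CT,1]$ and is $C$-Lipschitz. The only randomness in it comes from $g$.

Round each $\tau_j\le T$ up to the grid of mesh $s/\lceil T^{-3}\rceil$, and call the result $\hat\tau_j$. Put $\hat\tau_j=\infty$ if $\tau_j>T$. For $u\le T$, define

$$\hat a_j(u)=\hat\rho_j(u)-\hat\rho_j(\hat\tau_j\wedge u),\qquad \hat X=J\hat a .$$

Call a pair of schedules *admissible* if both vanish on $I^+$, take values in the grid or $\infty$, and are finite on at most $CTn$ other indices. Given $g$, there are at most $\exp(CTLn)$ admissible pairs. By Lemma B.1, the actual pair is one of them.

Let $\|x\|_{(\kappa)}$ be the root mean square of the $\kappa$ largest absolute entries of $x$. Fewer than $\kappa$ entries exceed this value, and $\|x_S\|_2\le\sqrt{\max\{|S|,\kappa\}}\,\|x\|_{(\kappa)}$ for every $S$.

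**Lemma B.2.** In either run, let $e=\frac d{du}(a-\hat a)$ and $E_i=\sup_{u\le T}|X_i(u)-\hat X_i(u)|$. Then

$$\int_0^T\|e\|_2^2\le CT^4n,\qquad \|E\|_{(\kappa)}\le CT^{5/2}\sqrt{\theta_T}.$$

*Proof.* Let $f_j$ be the fraction of class-1 neurons whose gate on $j$ opens during $(0,T]$. Lemma B.1, applied to all neurons, gives $\|f\|_1\le CTn$.

Split $f=f^{(1)}+f^{(2)}$ according to whether $|g_{1,r,j}|\le T^{1/4}$. A Chernoff bound gives $\|f^{(1)}\|_\infty\le C\omega$, where $\omega=T^{1/4}+\log^{-5}n$. An opening counted in $f^{(2)}$ requires $M_j(T)>T^{1/4}$, so $\|f^{(2)}\|_1\le CT^{3/2}n$. Therefore $\|f\|_2^2\le C\omega Tn$.

For retained $j\in\mathcal S_1$, put $\rho_j(u)=\int_0^u\ell_j$. By Lemma A.2,

$$\bar a_j=p_j\rho_j+O(Tf_j),\qquad \ell_j=\frac K{K-1+e^{\lambda\bar a_j}}+O(1/n).$$

Gronwall's inequality gives $|\ell_j-d\hat\rho_j/du|\le C(Tf_j+1/n)$. It follows that

$$|e_j(u)|\le C(Tf_j+1/n)+2\,\mathbb I\{\tau_j\le u<\hat\tau_j\}.$$

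The mesh is at most $T^4$, so

$$\int_0^T\|e\|_2^2\le C\omega T^4n,\qquad \int_0^T\|e\|_1\le CT^3n.$$

Sort the entries of a vector $x$ by magnitude, split them into blocks of size $\kappa$, and apply (G3) to each block. This gives

$$\|Jx\|_{(\kappa)}\le C\sqrt{L/n}\,\big(\|x\|_2+\|x\|_1/\sqrt\kappa\big).$$

Take $x=e(u)$, integrate over $u$, and use (4). We obtain

$$\|E\|_{(\kappa)}\le C\sqrt L\,(T^{5/2}\sqrt\omega+T^{21/8})\le CT^{5/2}\sqrt{\omega L}.$$

Finally, $\omega L\le C\theta_T$. ∎

**Lemma B.3 (Turning fields).** The following holds for all admissible pairs simultaneously. Suppose that $W=\{j:\hat\tau_j,\hat\tau_j'\in(3s,4s]\}$ has at least $cTn$ elements, and that $P=\{j:\hat\tau_j\le s,\ \hat\tau_j'>5s\}$ is nonempty. Then at least $c\sqrt T\,n$ indices $i\in I^-$ satisfy all of the following:

- $\hat\tau_i=\hat\tau_i'=\infty$;
- both $\hat X_i$ and $\hat X_i'$ attain their maxima over $[0,T]$ in $[2s,5s]$;
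- these maxima differ by at least $cs\sqrt{|P|/n}$.

*Proof.* Condition on $g$ and fix the pair. At least $cn$ indices of $I^-$ have both schedule values infinite. Their rows of $J$, restricted to the columns where some schedule is finite, are independent $\mathcal N(0,\mathbf I/n)$ vectors.

Fix one such row $i$, and put $Z=\sqrt{n/|W|}\sum_{j\in W}J_{ij}$. For either schedule, write

$$\frac{d\hat X_i}{du}=V_i+Z\psi(u)+R(u),\qquad \psi=\frac1{\sqrt{n|W|}}\sum_{j\in W}\frac{d\hat a_j}{du}.$$

The function $\psi$ is nonnegative, vanishes before $3s$, and is at least $c\sqrt T$ after $4s$. The standard Gaussian $Z$ is independent of $V_i$ and the two remainders jointly.

Each remainder has coefficients $O(T)$ on $I^+$ and bounded coefficients on $O(Tn)$ other indices. Thus $\mathbb E[R(u)^2\mid V_i]\le CT$ when $|V_i|\le1$. With conditional probability at least $1/2$, both remainders satisfy $\int_0^T|R|\le C_2s\sqrt T$.

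Suppose also that $V_i\in[3C_2\sqrt T,4C_2\sqrt T]$ and that $Z$ is below a sufficiently negative constant. Then $V_i+Z\psi$ is at least $3C_2\sqrt T$ before $3s$ and at most $-3C_2\sqrt T$ after $4s$. For both schedules, this gives

$$\hat X_i(3s)>\hat X_i(u)\ \ (u\le2s),\qquad \hat X_i(4s)>\hat X_i(u)\ \ (u\ge5s).$$

So, given any $V_i$ in this interval, the second property has probability at least some $c_1>0$.

Now put $Z_P=\sqrt{n/|P|}\sum_{j\in P}J_{ij}$, and condition on the orthogonal part of the row, which determines $V_i$. On $[2s,5s]$, the path $\hat X_i'$ does not depend on $Z_P$, while $\hat X_i(u)$ increases in $Z_P$ with slope at least $(s/2)\sqrt{|P|/n}$. Hence the maxima over $[2s,5s]$ are within $(c_1/4)s\sqrt{|P|/n}$ of each other with conditional probability at most $c_1/2$.

Each row therefore succeeds with probability at least $c\sqrt T$, independently of the others. The count fails with probability at most $\exp(-c\sqrt T\,n)$. For small $T$, this absorbs the $\exp(CTLn)$ admissible pairs. ∎

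**Lemma B.4.** For every admissible pair, with $\hat D=n^{-1/2}\sup_{u\le T}\|\hat a(u)-\hat a'(u)\|_2$,

$$\Big\|\sup_{u\le T}|\hat X-\hat X'|\Big\|_{(\kappa)}\le C(\hat D\sqrt L+T^{5/2}),\qquad \Big\|\sup_{u\le T}\Big|\frac{d\hat X}{du}-V\Big|\Big\|_{(\kappa)}\le C\sqrt{TL}.$$

*Proof.* Fix the pair. Let $x(u)$ be either $\hat a-\hat a'$ or $d\hat a/du-\mathbf 1_{I^+}$, and put $\varsigma=\sup_u\|x(u)\|_2/\sqrt n$. In the second case $\varsigma\le C\sqrt T$.

There are $O(T^{-3})$ grid cells, each of length at most $T^4$, and the entries of $x$ are $C$-Lipschitz within each cell. Bounding the maximum over grid points and the oscillation within cells separately gives

$$\mathbb E\sup_u(Jx(u))_i^2\le C(\varsigma^2L+T^5).$$

For $|S|=\kappa$, the quantity $(\kappa^{-1}\sum_{i\in S}\sup_u(Jx(u))_i^2)^{1/2}$ is a $\varsigma\sqrt{2/\kappa}$-Lipschitz function of the standardized entries of $J$. Apply Gaussian concentration, and take a union bound over the $\exp(C\kappa L)$ choices of $S$ and of the pair. ∎

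### B.2 Proof of Statement 1 in Theorem 3.3

By Lemma A.3, $\partial_\mu a_j=O(t)$ on $\mathcal R$, and $\partial_\mu a_j=t+O(t^2)$ on its $q_r$ initially active members. All other entries are $O(t^3/n)$. Statement 1 follows from (2). ∎

We also record a reduction for the other two statements. Let $\mathsf d=n^{-1/2}\|(a(t)-a'(t))_{\mathcal S_1\setminus\mathcal R}\|_2$. Use (2), Lemmas A.2(a) and A.3, and $t^2\sqrt{q/n}\le t^{5/2}$. They give

$$\mathsf d/2-o(t^{5/2})\le\operatorname{Err}_r(t)\le2\mathsf d+Ct^{5/2}.\tag{5}$$

### B.3 Proof of Statement 2 in Theorem 3.3

Take $T=t$, and work on the events of Section B.1. Define the root mean square delay $\varrho$ by

$$\varrho^2=\frac1n\sum_{j\in I^-}(\tau_j\wedge T-\tau_j'\wedge T)^2=\frac2n\iint_{0\le u\le u'\le T}(N+N')(u,u')\,du\,du'.\tag{6}$$

Lemma B.1 gives $\varrho\le CT^{3/2}$, and Lemma B.2 gives $\mathsf d\le\varrho+CT^{5/2}$. It suffices to bound $\varrho$.

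Fix $x$ with $\mathcal E\le x\le CT^{3/2}$, and put $D=x+T\sqrt{q/n}$. Then $T^{5/2}\le D\le CT^{3/2}$. Suppose that $\varrho\le x$, so that $\hat D\le CD$. Put

$$\Delta_i=\sup_{u\le T}|\hat X_i-\hat X_i'|+E_i+E_i'.$$

By Lemmas B.2 and B.4, $\|\Delta\|_{(\kappa)}\le C_3D\sqrt L$, where we take $C_3$ at least as large as the constant in Lemma B.4.

Fix $u<u'$. Note that $G_i\le\Delta_i$, and set

$$\vartheta=C_3\sqrt L\,\max\{\sqrt T,\ D/(u'-u)\}.$$

Call $i\in I^-$ *regular* if $|V_i|>2\vartheta$, $\Delta_i\le C_3D\sqrt L$, $M_i(T)\le1$, and the velocities of $\hat X_i$ and $\hat X_i'$ stay within $C_3\sqrt{TL}$ of $V_i$. We bound the quantity $\Xi$ of Lemma A.4 in three parts.

*Irregular indices.* By the Dvoretzky–Kiefer–Wolfowitz inequality, at most $C\vartheta n$ indices have $|V_i|\le2\vartheta$, uniformly over $\vartheta\ge\sqrt T$. The other conditions exclude at most $3\kappa+CT^2n$ indices. So there are at most $Cn\min\{1,\vartheta\}$ irregular indices. By Cauchy–Schwarz and $\|M(T)\|_2\le CT\sqrt n$, they contribute at most $Cn\min\{1,\vartheta\}D\sqrt L$.

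*Regular indices with $V_i>0$.* Both $\hat X_i$ and $\hat X_i'$ rise at speed at least $\vartheta$. Hence $M_i(u)-M_i'(u')\le\Delta_i-(u'-u)\vartheta\le0$, and these indices contribute nothing.

*Regular indices with $V_i<0$.* Use (4) and the inequality $|y|\le\vartheta/2+y^2/(2\vartheta)$. For all $v\le T$,

$$X_i(v)\le-\vartheta v+\int_0^v|(Je)_i|+\chi(v)\le\frac1{2\vartheta}\int_0^T(Je)_i^2+Cn^{-3/2}\log n.$$

By Lemma B.2, these indices contribute at most $CT^{7/2}n+Cn^{-1/2}\log n\le Cn\sqrt T\,D$.

Altogether, $\Xi\le Cn\min\{1,\vartheta\}D\sqrt L$, and the same holds with the runs exchanged. The integral of $\min\{1,\vartheta\}$ over the lag $u'-u\in[0,T]$ is at most

$$C(T^{3/2}\sqrt L+DL^{3/2})\le CT^{3/2}L^{3/2}.$$

Restricting expectations to the events of Section B.1, Lemma A.4(b) and (6) give

$$\mathbb E[\varrho^2\,\mathbb I\{\varrho\le x\}]\le CT^{5/2}DL^2\le C\mathcal E xL^2.$$

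So the event $x/2<\varrho\le x$ has probability at most $C\mathcal EL^2/x$. Sum this over dyadic values $x\ge C\delta^{-1}\mathcal EL^2$, and apply (5). ∎

### B.4 Proof of Statement 3 in Theorem 3.3

Fix a neuron with $q_r\ge1$, and define

$$y(s)=q_r+N(s,5s)+N'(s,5s),\qquad x(s)=\frac{y(s)}{ns^3}.$$

*One amplification step.* Let $T=25s$ be an allowed scale. Suppose that $ns^3\ge\log^3n$ and $x(s)\ge C_4\theta_s$, where $C_4$ is large.

For one of the two orders of the runs, the set $P$ in Lemma B.3 has at least $y(s)/2$ elements. Lemma B.1 supplies the set $W$. We obtain $c\sqrt T\,n$ indices, closed in both runs until $T$, whose two peaks differ by at least $cs\sqrt{y(s)/n}$.

By Lemma B.2 and the choice of $C_4$, the error $E_i+E_i'$ is at most half this gap for all but $2\kappa$ indices. Since $\kappa$ is a small fraction of $\sqrt T\,n$, at least $c\sqrt T\,n$ of these closed indices satisfy

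$$\max\{M_i(5s)-M_i'(T),\ M_i'(5s)-M_i(T)\}\ge cs\sqrt{y(s)/n}.$$

Apply Lemma A.4(a) in both orders. The logarithmic term is absorbed because $ns^3y(s)\ge\log^3n$. For some $c_2\in(0,1)$, we get

$$y(5s)-q_r\ge c\sqrt{ns^3y(s)},\qquad\text{and hence}\qquad x(5s)\ge c_2\sqrt{x(s)}.\tag{7}$$

The hypothesis passes to the next scale, since $c_2\sqrt{C_4\theta_s}\ge C_4\theta_{5s}$ when $\theta_s$ is small.

*Iteration.* Let $s_0$ be the largest number $5^{-j}t$ with $j\ge2$ and $ns_0^3\le125\max\{q,\log^3n\}$. Either $s_0=t/25$, or $ns_0^3>\max\{q,\log^3n\}$. In both cases, $ns_0^3\ge\log^3n$ and $q\le25s_0n$. After $j$ steps, (7) gives

$$x(5^js_0)\ge c_2^2\,x(s_0)^{2^{-j}}.$$

We check the starting hypothesis in two cases.

- If $q\ge\log^3n$, a Chernoff bound gives $q_r\ge q/3$ for all $r$. Then $x(s_0)\ge1/375\ge C_4\theta_{s_0}$.
- If $q<\log^3n$, then $x(s_0)\ge1/(125\log^3n)$, while $\theta_{s_0}\le2\log^{-4}n$. Moreover $t/s_0\ge(\log n)/5$, so the number $j$ of steps needed to reach $t/25$ satisfies $2^j\gg\log\log n$.

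In both cases, $y(t/25)\ge c(q+nt^3)$. One more application of (7) gives

$$N(t/5,t)+N'(t/5,t)\ge c\sqrt{nt^3(q+nt^3)}.\tag{8}$$

For each index counted here, one run has coefficient at least $t/2$ at time $t$, and the other has coefficient zero. Thus $\mathsf d^2\ge c\,\mathcal E^2$, and (5) completes the proof. ∎

## Appendix C. Analysis of the Trained Network

Here $\lambda\asymp1$, and all weights are taken at time $H\ge1$.

### C.1 Proof of Statements 1 and 3 in Theorem 3.4

For a retained example, put $\rho_i(t)=\int_0^t\ell_i$. By (G2) and Lemma A.2, its own output lies between $c\rho_i-o(1)$ and $C\rho_i+o(1)$, with $c,C$ independent of $H$. Its other outputs are $o(1)$. Hence $\dot\rho_i\ge ce^{-C\rho_i}$ and $\rho_i(H)\ge c\log(1+H)$. This gives the training loss bound. From now on, constants may depend on $H$. The bound on $\mathbf v_r$ follows from Lemma A.3 and (2).

Fix a singleton $\mathcal R$. Let $\mathbf B$ be the matrix with rows $\mathbf A_1^\top(\mathbf w_{1,r}-\mathbf w_{1,r}')/\beta$. We prove the stronger claim that

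$$\|(\mathbf I-\mathbf y\mathbf y^\top)\mathbf B\|_F^2\ge cm\quad\text{for every unit }\mathbf y\in\mathbb R^m.\tag{9}$$

For $j\in\mathcal S_1\setminus\mathcal R$, Lemma A.2(c) gives

$$a_{r,j}-a'_{r,j}=\rho_j(H)-\rho_j'(H)+\mathsf D_{rj},\qquad \mathsf D_{rj}=\rho_j'(\tau_{r,j}'\wedge H)-\rho_j(\tau_{r,j}\wedge H).$$

The matrix $\mathsf D$ has bounded entries and vanishes wherever $g_{1,r,j}>0$. At least $m/3$ neurons have $q_r=1$. For each of them, (8) at a small constant time gives $cn$ entries of magnitude at least $c$. So $\|\mathsf D\|_F^2\ge c_3mn$, simultaneously for all singletons.

Among the top two singular components of $\mathsf D$, keep those with squared singular value at least $c_3mn/12$, and call their sum $\mathsf L$. Their left and right singular vectors have entries $O(m^{-1/2})$ and $O(n^{-1/2})$. So $\mathsf L$ has bounded entries.

The entrywise square of $\mathsf L$ has rank at most four and Frobenius norm $O(\sqrt{mn})$. By (G2), its inner product with the sign matrix of $g$ is $O(n\sqrt m)=o(mn)$. Therefore

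$$\|\mathsf D-\mathsf L\|_F^2\ge\sum_{g_{1,r,j}>0}\mathsf L_{rj}^2\ge\tfrac12\|\mathsf L\|_F^2-o(mn).$$

Since $\|\mathsf D\|_F^2=\|\mathsf L\|_F^2+\|\mathsf D-\mathsf L\|_F^2$, we get $\|\mathsf D-\mathsf L\|_F^2\ge c_3mn/3-o(mn)$. The squared distance from $\mathsf D$ to matrices of rank two is thus at least $c_3mn/6-o(mn)$.

The matrix $a-a'$ differs from $\mathsf D$ by a matrix of rank at most one. Its squared distance from rank-one matrices is therefore at least $cmn$. Now (2) and Lemma A.2(a) give (9), and Statement 1 follows.

For Statement 3, let $c_4$ be the lower bound in Statement 1. If some singleton has error at least $c_4/2$, we are done. Otherwise, all $\|\mathbf U_i\|_\star\ge c_4/2$. Among any $l$ scores, random signs produce a signed sum of norm at least $c_4\sqrt l/2$. So some subset has a sum of norm at least $c_4\sqrt l/4$. On the other hand, $\|\mathbf W-\mathbf W'\|_\star\le C$ for every deleted set, by (2) and $|a|\le2H$. Take $l$ to be a large constant. ∎

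### C.2 Proof of Statement 2 in Theorem 3.4

Let $\boldsymbol\xi=\mathbf A_1\boldsymbol\zeta$ be the test noise, and put

$$\omega_{k,r}=\langle\mathbf w_{k,r}(0),\boldsymbol\xi\rangle/\beta,\qquad P_{k,r}=\langle\mathbf w_{k,r}-\mathbf w_{k,r}(0),\boldsymbol\xi\rangle/\beta .$$

Then

$$F_k/\beta=\iota_k+\frac1m\sum_r\sigma(\omega_{k,r}+P_{k,r}).$$

The feature term $\iota_k$ does not depend on $\boldsymbol\zeta$. It is $o(1)$ by (3) and the assumption on $\mathbf u_1$. The primed network has the same form, with the same $\omega$.

**Separating the two sources of randomness.** Both $P$ and $P'$ are linear functions of the projection $\boldsymbol\zeta_0$ of $\boldsymbol\zeta$ onto $\operatorname{span}\{\mathbf A_1^\top\boldsymbol\xi_j\}$. By (2), each of their entries has bounded variance.

Choose an orthonormal basis of this span that depends only on the data. With probability $1-o(1)$ over the initialization, the covariance of $(\omega,\boldsymbol\zeta_0)$ is entrywise within $C\sqrt{\log n/d}$ of the identity. At a total variation cost $O(1/n)=o(m^{-1/2})$, we may treat all these coordinates as independent standard Gaussians.

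Let $\mathbf e$ be the unit vector along $\mathbf A_1^\top\sum_{j\in\mathcal S_1}\boldsymbol\xi_j$. Write $\boldsymbol\zeta_0=x\mathbf e+\boldsymbol\zeta^\perp$ and $P_{k,r}=\pi_{k,r}x+P_{k,r}^\perp$. By (G1),

$$\pi_{k,r}=\frac1{\sqrt{n|\mathcal S_1|}}\sum_{j\in\mathcal S_1}a_{k,r,j}+o(1).$$

By (G2) and Lemma A.2, this lies in $[c,C]$ for $k=1$ and is $o(1)$ for $k\ne1$.

Apply (9) with $\mathbf y$ parallel to $\mathbf{Be}$, or with any unit $\mathbf y$ if $\mathbf{Be}=0$. The Gaussian quadratic form $\|(\mathbf I-\mathbf y\mathbf y^\top)\mathbf B\boldsymbol\zeta^\perp\|_2^2$ has mean at least $cm$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ over $\boldsymbol\zeta^\perp$,

$$\inf_x\frac1m\sum_r(P_{1,r}-P'_{1,r})^2\ge c,\qquad \frac1m\sum_{k,r}\big((P^\perp_{k,r})^4+(P'^\perp_{k,r})^4\big)\le C.\tag{10}$$

Fix such a $\boldsymbol\zeta^\perp$.

**Reaching the decision boundary.** Let $\bar F_k(x)=\mathbb E_\omega F_k/\beta$. By (10) and Jensen's inequality, on any fixed bounded interval of $x$ and for large $n$, the $\bar F_k$ with $k\ne1$ lie between two positive constants that do not depend on the interval.

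For $x>0$, we have $\bar F_1(x)\ge cx-C$. For $x<0$, the inequality $(a-b)_+\le a^2/(4b)$, valid for $b>0$, gives $\bar F_1(x)\le o(1)+C/|x|$.

Hence the $C$-Lipschitz function $\bar F_1-\max_{k\ne1}\bar F_k$ has a zero in $[-C,C]$. With probability at least $c/\sqrt m$ over $x$, we have $|x|\le C$ and this function is $O(m^{-1/2})$. Fix such an $x$.

**Flipping the prediction.** By Chebyshev's inequality, with probability at least $1/2$ over $(\omega_{k,r})_{k\ne1}$, the threshold $z=\max_{k\ne1}F_k/\beta$ is within $C/\sqrt m$ of $\bar F_1$. Fix these variables. This also fixes the primed threshold $z'$.

By (10), a constant fraction of the neurons satisfy $|P_{1,r}-P'_{1,r}|\ge c$ and $|P_{1,r}|,|P'_{1,r}|\le C$. For each of them, the pair

$$\big(\sigma(\omega_{1,r}+P_{1,r}),\ \sigma(\omega_{1,r}+P'_{1,r})\big)$$

has covariance at least $c\mathbf I$. Indeed, no nontrivial combination of two ReLUs with different kinks is constant, and the parameters range over a compact set. Thus $\sqrt m\,(F_1/\beta-\bar F_1,\ F_1'/\beta-\bar F_1')$ has covariance between $c\mathbf I$ and $C\mathbf I$.

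We use the following theorem of Bentkus (2005). If independent centered vectors $Y_r\in\mathbb R^2$ have total covariance $\mathbf I$, then the probability that their sum lies in a convex set is within $C\sum_r\mathbb E\|Y_r\|_2^3$ of the standard Gaussian probability. Here this error is $O(m^{-1/2})$. So each of the events

$$\{F_1/\beta>z,\ F_1'/\beta<\bar F_1'\},\qquad \{F_1/\beta<z,\ F_1'/\beta>\bar F_1'\}$$

has probability at least $c$. Use the first if $z'\ge\bar F_1'$, and the second otherwise. On the chosen event, exactly one of the two networks predicts class 1. Multiplying the conditional probabilities gives the bound $c/\sqrt m$. ∎
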